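\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bfD}{\mathbf{D}^{(n)}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\kk}{\overline{k}}
\newcommand{\gap}{\operatorname{gap}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
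\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Posterior Contraction Rates of\\ L\'evy Adaptive B-spline Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the posterior of the L\'evy Adaptive B-spline (LABS) model contracts in random-design regression with Gaussian errors of unknown variance. With hyperparameters tuned to the sample size, Oh, Park and Lee obtained the rate $n^{-s/(2s+1)}(\log n)^2$ on $B^s_{p,q}$ for $s>(1/p-1/2)_+$. We show that the exact rate of their prior is $((\log n)^2/n)^{s/(2s+1)}$, and that fixed hyperparameters give the faster rate $(\log n/n)^{s/(2s+1)}$. A bounded function is recovered at these rates if and only if its error of approximation by piecewise polynomials with $m$ free pieces is $O(m^{-s})$. There is one exception: with fixed hyperparameters, when $s$ equals one of the spline degrees, the logarithm disappears for $p\ge2$. We also find the sharp condition on the degrees, and we treat the range $s<1/p-1/2$, where LABS with fixed hyperparameters is exactly minimax on bounded Besov balls. The main tool is a bound on the Occam factor of a growing number of free knots.
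\end{abstract}

\section{Introduction}

Regression functions are often smooth on most of their domain and irregular in a few places. Splines with free knots suit such functions, and a Bayesian can leave the number and position of the knots to the posterior \citep{denison1998,dimatteo2001}. The L\'evy Adaptive B-spline (LABS) model of \citet{park2023} is a prior of this kind. It is the L\'evy Adaptive Regression Kernel (LARK) model of \citet{wolpert2011} with B-splines as kernels. The regression function is a sum of a random number of independent atoms, each with its own coefficient and its own knots.

Contraction rates for such priors are usually derived from the theory of \citet{ggv2000}. \citet{belitser2014} and \citet{shen2015} obtained minimax rates for random splines on H\"older classes, up to logarithmic factors, and \citet{rockova2024} studied local rates for trees and random partitions. Among priors driven by L\'evy processes, \citet{naulet2018} treated symmetric Gamma mixtures, and \citet{reiss2020} obtained nearly optimal rates for compound Poisson priors of fixed intensity in support boundary recovery. Logarithmic factors can be avoided by designing the prior for that purpose \citep{huang2004,gao2016}. Such constructions do not tell us whether the logarithm in the bound for a given prior is real.

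The closest work to ours is \citet{oh2026}. They let three hyperparameters of LABS vary as $\exp\{\pm C(\log n)^2\}$ and proved in their Theorem~4.1 that the posterior contracts in Hellinger distance at the rate
\begin{equation}\label{eq:old}
n^{-s/(2s+1)}(\log n)^2\qquad\text{if } f_0\in B^s_{p,q},\quad (1/p-1/2)_+<s<\min(k,\,k-1+1/p),
\end{equation}
where $k\ge1$ is one of the degrees in the model. This leaves open what the true rate is, whether the two restrictions on $s$ are needed, and whether the hyperparameters have to depend on $n$.

We answer these questions without altering the model. We consider the \emph{tuned} prior of \citet{oh2026}, for which we put $\ell_n=(\log n)^2$, and the \emph{untuned} prior with arbitrary fixed hyperparameters, for which $\ell_n=\log n$. Let $S$ be the set of degrees and $\kk=\max S$. Our contributions are the following.
\begin{enumerate}
\item For the prior and the design of \citet{oh2026}, we improve \eqref{eq:old} to $n^{-s/(2s+1)}(\log n)^{2s/(2s+1)}$ and weaken the degree condition to $s<\kk+1$. This power of the logarithm is exact, and the threshold $\kk+1$ cannot be raised. We also obtain nearly minimax rates for $s\le 1/p-1/2$.

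\item We replace Besov membership by a necessary and sufficient condition. The posterior contracts around a bounded $f_0$ at rate $(\ell_n/n)^{\alpha/(2\alpha+1)}$ if and only if $f_0$ is within $O(m^{-\alpha})$ of the piecewise polynomials with $m$ free pieces. For the untuned prior the necessity requires $\alpha\notin S$.

\item We show that tuning slows the posterior down. On bounded Besov balls with $s>1/p-1/2$ and $s\notin S$, the untuned prior has the exact rate $(\log n/n)^{s/(2s+1)}$. If $s\in S$ and $p\ge2$, it attains the minimax rate $n^{-s/(2s+1)}$. If $s<1/p-1/2$, it attains the minimax rate $(\log n/n)^{sp/2}$. For example, with $S=\{0,1,2,3\}$ and $p\ge2$, it is minimax at $s=1,2,3$ and at no other $s\in(0,4)$.
\end{enumerate}
The lower bounds, the necessity in item~2 and the sharp results for the untuned prior assume that the design density is also bounded away from zero.

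Item~2 identifies the maxiset of the posterior. Maxisets were described by approximation spaces for thresholding by \citet{cohen2001} and for model selection by \citet{autin2010}, and our final comparison of two sample sizes is an argument of the kind used there. Deducing lower bounds from small prior mass is the method of \citet{castillo2008}. The exponent $sp/2$ for bounded functions appears in density estimation in \citet{goldenshluger2014}. The new ingredients are the Occam bound of Lemma~\ref{lem:occam}, the entropy bound that follows from it, and the prior mass bound of Proposition~\ref{prop:resonance}.

Section~\ref{sec:prelim} fixes notation and assumptions, and Section~\ref{sec:model} describes the two priors. The theorems are stated in Section~\ref{sec:results} and applied to standard test functions in Section~\ref{sec:test}. Section~\ref{sec:concl} lists what remains open. The proofs are in the appendix.

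\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|_p$ for the $L^p$ (quasi-)norm under Lebesgue measure on $[0,1]$, $\log_+=\max(\log,0)$ and $(x)_+^0=1\{x\ge0\}$. The covering number of $G$ by $d$-balls of radius $\epsilon$ is $\calN(\epsilon,G,d)$. We use the translation-invariant metric
\[
\rho(f,g):=\big\|\,|f-g|\wedge1\,\big\|_2 .
\]
The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on the constants in the prior and in the assumptions. They do not otherwise depend on the true parameter, and never on $n$. Except in Theorem~\ref{thm:inverse}, the true parameter may vary with $n$, so that all limits are uniform.

\subsection{Model Assumptions}

The data $\bfD=(x_i,y_i)_{i=1}^n$ are independent copies of
\[
y=f_0(x)+\sigma_0z,\qquad x\sim P_X,\quad z\sim N(0,1)\ \text{independent of }x,
\]
where $P_X$ has density $p_X$ on $[0,1]$. Probability and expectation under $\theta_0=(f_0,\sigma_0)$ are $\bbP_0$ and $\bbE_0$. Each result uses some of the following assumptions.
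\begin{enumerate}[label=(A\arabic*)]
\item $p_X\le R$.
\item $0<\underline\sigma\le\sigma_0\le\overline\sigma<\infty$.
\item $\|f_0\|_\infty\le F$.
\item $p_X\ge1/R$ on $[0,1]$.
\end{enumerate}
The first three are those of \citet{oh2026}, and (A2) is no restriction when $\sigma_0$ is fixed. Our loss is also theirs, the Hellinger distance $d_H$ between the laws of one pair $(x,y)$:
\[
d_H^2(\theta,\theta')=2-2\Big(\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}\Big)^{1/2}\int\exp\Big\{-\frac{(f-f')^2}{4(\sigma^2+\sigma'^2)}\Big\}\,dP_X .
\]
Changing first $f$ and then $\sigma$, we see that under (A1)
\begin{equation}\label{eq:H1}
d_H(\theta,\theta')\le\frac{\sqrt R}{2\sigma}\|f-f'\|_2+|\log(\sigma/\sigma')| .
\end{equation}
The square root and the integral in the formula are both at most one, so each is at least $1-d_H^2/2$. Hence under (A2) there is $c_0>0$ such that $d_H(\theta,\theta_0)\le c_0$ implies
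\begin{equation}\label{eq:H2}
\sigma_0/2\le\sigma\le2\sigma_0,\qquad \big\|\,|f-f_0|\wedge1\,\big\|_{L^2(P_X)}+|\sigma-\sigma_0|\lesssim d_H(\theta,\theta_0).
\end{equation}
Under (A4) the norm in \eqref{eq:H2} can be replaced by $\rho(f,f_0)$.

\subsection{Besov Space and Free-Knot Approximation}

Let $w_{r,p}(f,t)=\sup_{0<h\le t}\|\Delta_h^rf\|_{L^p([0,1-rh])}$ be the modulus of smoothness. For $s>0$, $0<p,q\le\infty$ and $r=\lfloor s\rfloor+1$, the norm of $B^s_{p,q}([0,1])$ is $\|f\|_p$ plus the $L^q(dt/t)$ norm of $t^{-s}w_{r,p}(f,t)$. We denote the ball of radius $L$ by $B^s_{p,q}(L)$ and put
\[
\gamma:=s+\tfrac12-\tfrac1p .
\]
The lower restriction on $s$ in \eqref{eq:old} is $\gamma>0$. If $\gamma\le0$, then $p<2$ and $sp<1$.

Let $\Sigma_m$ be the set of piecewise polynomials on $[0,1]$ of degree at most $\kk$ with at most $m$ pieces. The breakpoints are arbitrary and no continuity is required. Define
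\[
E_m(f):=\inf_{g\in\Sigma_m}\|f-g\|_2,\qquad
\calK(f;\lambda,H):=\inf_{m\ge1}\inf_{g\in\Sigma_m}\Big\{\int_0^1(f-g)^2\wedge H^2\,dx+\lambda m\Big\}.
\]
The classes $\{f:E_m(f)=O(m^{-\alpha})\}$ are the classical spaces of free-knot approximation \citep[Chapter~12]{devore1993}. The quantity that governs the posterior is
\[
\calE_n(f)^2:=\calK\big(f;\ell_n/n,\ell_n^{1/2}\big).
\]
The truncation matters only for unbounded functions. Under (A3), Lemma~\ref{lem:poly} gives
\begin{equation}\label{eq:equiv}
E_m(f_0)\asymp\rho(f_0,\Sigma_m),\qquad
\calE_n(f_0)^2\asymp\calK(f_0;\ell_n/n,1)\asymp\inf_{m\ge1}\Big\{E_m(f_0)^2+\frac{m\ell_n}{n}\Big\}.
\end{equation}

\section{L\'evy adaptive regression kernel}\label{sec:model}

A LARK prior integrates a kernel against a L\'evy random measure. When the L\'evy measure is finite, the result is a compound Poisson sum of kernels. In LABS the kernel is the B-spline $B_k(\cdot\,;\bxi)$ of degree $k$ with knots $\xi_1<\dots<\xi_{k+2}$, in the usual normalisation for which B-splines form a partition of unity.

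Fix a finite nonempty set $S\subset\{0,1,2,\dots\}$ and an interval $\calX=[-A,1+A]$ with $A>0$. In the form studied by \citet{oh2026}, the prior $\Pi$ is
\begin{gather*}
f=\sum_{k\in S}\sum_{l=1}^{J_k}\beta_{k,l}B_k(\cdot\,;\bxi_{k,l}),\qquad \sigma^2\sim\text{Inv-Gam}(a_\sigma,b_\sigma),\\
J_k\mid\mu_k\sim\text{Poi}(\mu_k),\qquad \mu_k\sim\text{Gam}(a_k,b_k),\qquad \beta_{k,l}\sim N(0,\phi_k^2),
\end{gather*}
where $\bxi_{k,l}$ consists of $k+2$ independent uniform points of $\calX$, sorted, and all components are otherwise independent. Here $b_k$ is a rate parameter, and $a_k,a_\sigma,b_\sigma>0$ are fixed. Put $\gap(\bxi)=\min_i(\xi_{i+1}-\xi_i)$. We consider two choices of the remaining hyperparameters.
\begin{description}
\item[Tuned prior, $\ell_n=(\log n)^2$.] For positive constants $C_b,C_\phi,C_\delta$, we take $b_k=e^{C_b\ell_n}$ and $\phi_k=e^{C_\phi\ell_n}$, and condition each knot vector on $\gap(\bxi_{k,l})\ge\delta_n:=e^{-C_\delta\ell_n}$.
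\item[Untuned prior, $\ell_n=\log n$.] The numbers $b_k,\phi_k>0$ are fixed and the knots are unconstrained.
\end{description}
The tuned prior is that of conditions (P1)--(P5) of \citet{oh2026}, except that we also allow $0\in S$. The untuned prior does not depend on $n$.

\section{Results}\label{sec:results}

\subsection{Posterior Contraction}

The posterior \emph{contracts at rate} $r_n$ if $\bbE_0\Pi(d_H(\theta,\theta_0)>M_nr_n\mid\bfD)\to0$ for every $M_n\to\infty$. We call $r_n$ the \emph{exact rate} on a class $\calB$ if there are constants $0<c<M$ such that
\begin{align}
\sup_{f_0\in\calB}\bbE_0\Pi\big(d_H(\theta,\theta_0)>Mr_n\mid\bfD\big)&\to0,\label{eq:upper}\\
\sup_{f_0\in\calB}\bbE_0\Pi\big(d_H(\theta,\theta_0)>c\,r_n\mid\bfD\big)&\to1.\label{eq:lower}
\end{align}

Let $\Lambda_n(\theta)$ be the likelihood ratio of $\theta$ to $\theta_0$. We say that $\epsilon_n$ satisfies the \emph{evidence bound} if, for some constant $C_0$, the event
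\[
\Omega_n:=\Big\{\int\Lambda_n\,d\Pi\ge e^{-C_0n\epsilon_n^2}\Big\}
\]
has probability tending to one. We use two standard inequalities. Fubini's theorem gives
\begin{equation}\label{eq:remain}
\bbE_0\big[\Pi(G\mid\bfD)1_{\Omega_n}\big]\le e^{C_0n\epsilon_n^2}\,\Pi(G).
\end{equation}
If $d_H(\cdot,\theta_0)\ge u$ on $G$, the tests of Le~Cam and Birg\'e between Hellinger balls \citep[see][Sections~7 and~8]{ggv2000} give, with a universal $c>0$,
\begin{equation}\label{eq:test}
\bbE_0\big[\Pi(G\mid\bfD)1_{\Omega_n}\big]\le\big\{\calN(u/8,G,d_H)+e^{C_0n\epsilon_n^2}\big\}e^{-cnu^2}.
\end{equation}

For the untuned prior, the usual sieve argument is not sharp. The number of atoms has only a geometric tail, while each atom adds about $\log n$ to the entropy. We use instead that closeness to $f_0$ constrains the coefficients. If there are $T$ knots and $f$ must be within $\epsilon$ of $f_0$, the coefficient of a typical atom of degree $k$ is confined to an interval of length about $\epsilon T^k$. This costs $\log_+(1/(\epsilon T^k))$ in log prior mass, which is also the order of the entropy that the atom adds. Lemmas~\ref{lem:occam} and~\ref{lem:entropy} make these two statements precise.

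\subsection{Posterior Contraction of LABS at a Given Function}

The first theorem makes no smoothness assumption.

\begin{theorem}\label{thm:direct}
Suppose that either
\begin{enumerate}[label=(\roman*)]
\item the prior is tuned, (A1) and (A2) hold, and $\|f_0\|_p\le L$ for some $p>0$; or
\item the prior is untuned and (A1)--(A4) hold.
\end{enumerate}
There is a constant $M$ such that, whenever $\epsilon_n\ge\calE_n(f_0)$, $n\epsilon_n^2/\ell_n\to\infty$ and $\epsilon_n^2\log n\to0$,
\[
\bbE_0\Pi\big(d_H(\theta,\theta_0)>M\epsilon_n\mid\bfD\big)\to0 .
\]
In particular, the posterior contracts at rate $\calE_n(f_0)$ if $\calE_n(f_0)^2\log n\to0$.
\end{theorem}

The second theorem is its converse.

\begin{theorem}\label{thm:inverse}
Let $\theta_0$ be fixed and assume (A1)--(A4). Let $\alpha>0$, with $\alpha\notin S$ if the prior is untuned, and let $r_n$ be regularly varying with index $-\alpha/(2\alpha+1)$. Then the posterior contracts at rate $r_n$ if and only if $\calE_n(f_0)=O(r_n)$. In particular,
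\[
\text{the posterior contracts at rate }(\ell_n/n)^{\alpha/(2\alpha+1)}\quad\Longleftrightarrow\quad E_m(f_0)=O(m^{-\alpha}).
\]
\end{theorem}

\begin{proof}
Both theorems are proved in Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Posterior Contraction of LABS in Besov Spaces}

We begin with the setting of \eqref{eq:old}, in which $f_0$ may be unbounded and $p_X$ may vanish.

\begin{theorem}\label{thm:tuned}
Let the prior be tuned and assume (A1) and (A2). Let $0<s<\kk+1$ and $0<p,q\le\infty$. Then \eqref{eq:upper} holds on $B^s_{p,q}(L)$ with
\[
r_n=\begin{cases}n^{-s/(2s+1)}(\log n)^{2s/(2s+1)},&\gamma>0,\\ n^{-sp/2}(\log n)^{2-p/2},&\gamma\le0.\end{cases}
\]
\end{theorem}

On bounded balls we have matching upper and lower bounds.

\begin{theorem}\label{thm:exact}
Assume (A1), (A2) and (A4). Let $0<s<\kk+1$, $0<p,q\le\infty$, $L,F>0$ and $\calB=\{f\in B^s_{p,q}(L):\|f\|_\infty\le F\}$. The exact rates on $\calB$ are as follows.
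\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Prior & Range & Exact rate & Minimax rate $r_n^*$\\
\midrule
tuned & $\gamma>0$ & $((\log n)^2/n)^{s/(2s+1)}$ & $n^{-s/(2s+1)}$\\
tuned & $\gamma<0$ & $((\log n)^2/n)^{sp/2}$ & $(\log n/n)^{sp/2}$\\
untuned & $\gamma>0$, $s\notin S$ & $(\log n/n)^{s/(2s+1)}$ & $n^{-s/(2s+1)}$\\
untuned & $p\ge2$, $s\in S$ & $n^{-s/(2s+1)}$ & $n^{-s/(2s+1)}$\\
untuned & $\gamma<0$ & $(\log n/n)^{sp/2}$ & $(\log n/n)^{sp/2}$\\
\bottomrule
\end{tabular}
\end{center}
The last column means that, for some $c>0$, every sequence of possibly randomised estimators satisfies $\sup_{f_0\in\calB}\bbP_0(d_H(\hat\theta_n,\theta_0)>cr_n^*)\to1$. The upper bound in the third row also holds for $s\in S$.
\end{theorem}

\begin{proof}
Both theorems are proved in Appendix~\ref{app:proofs}.
\end{proof}

The fourth row has a simple explanation. Atoms of degree $k$ with coefficients of order one and knots $1/N$ apart produce local oscillations of size $N^{-k}$. A function of smoothness $k$ needs oscillations of this size, so the coefficients need be neither unusually small nor unusually large. A similar matching of scales underlies the rescaled integrated Brownian motion priors of \citet{vaart2007}. Here the number of atoms supplies the rescaling.

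The upper bounds carry over to $L^2$ loss, without the truncation of the prior on $\sigma$ used by \citet{oh2026}.

\begin{corollary}
Under (A3), all the upper bounds above hold with $d_H(\theta,\theta_0)$ replaced by $\|f^F-f_0\|_{L^2(P_X)}+|\sigma-\sigma_0|$, where $f^F=\max(-F,\min(f,F))$.
\end{corollary}

\begin{proof}
Combine \eqref{eq:H2} with $|f^F-f_0|\le|f-f_0|\wedge2F$.
\end{proof}

\begin{remark}
The threshold $\kk+1$ cannot be raised. The function $x^{\kk+1}$ lies in every Besov space and has $E_m\asymp m^{-(\kk+1)}$. By Theorem~\ref{thm:inverse}, neither posterior contracts around it at rate $n^{-s/(2s+1)}(\log n)^t$ for any $s>\kk+1$ and any $t$.
\end{remark}

\begin{remark}
The exception $\alpha\notin S$ in Theorem~\ref{thm:inverse} is needed. For $1\le k\in S$ and $N_j=2^{2^j}$, let $f_0(x)=\sum_jN_j^{-k}\cos(2\pi N_jx)$. This function is in $B^k_{\infty,\infty}$, so the untuned posterior contracts at rate $n^{-k/(2k+1)}$. On each period of the $j$th term, the other terms sum to a polynomial of degree $k$ up to $o(N_j^{-k})$. Hence $E_m(f_0)\gtrsim m^{-k}$ for $m=N_j/2$ and large $j$. But by \eqref{eq:equiv}, $\calE_n(f_0)=O(n^{-k/(2k+1)})$ would force $E_m(f_0)=o(m^{-k})$.
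\end{remark}

\begin{remark}
Without (A4), the upper bounds for the untuned prior hold with an extra factor $\sqrt{\log n}$; see Proposition~\ref{prop:contract}. The resulting rate is still faster than \eqref{eq:old}.
\end{remark}

\section{Test Functions}\label{sec:test}

\citet{oh2026} ran simulations with $S=\{1,2\}$ on the four test functions of \citet{donoho1994}, under a uniform design. For this $S$, the bound \eqref{eq:old} gives only exponents below $2/5$. We report no new simulations, but Theorems~\ref{thm:direct} and~\ref{thm:inverse} give the rates for these functions.

Blocks belongs to $\Sigma_{12}$, so the posterior contracts at rate $(\ell_n/n)^{1/2}$. Bumps and HeaviSine are piecewise smooth, so $E_m\lesssim m^{-3}$. The same holds for Doppler, using breakpoints at distances $(i/m)^6$ from its square-root singularities at $0$ and $1$. Each of these three functions has third derivative bounded away from zero on some interval, which gives $E_m\gtrsim m^{-3}$. The posterior therefore contracts around them at rate $(\ell_n/n)^{3/7}$, and the power of the logarithm cannot be lowered.

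\section{Concluding Remarks}\label{sec:concl}

The LABS posterior converges as if it selected a piecewise polynomial with a penalty of order $\ell_n$ per piece. For the tuned prior the penalty is imposed through $b_k$. For the untuned prior it arises from the coefficients and the knots, and it can drop to a constant when the smoothness equals a degree.

We have not found the exact power of the logarithm in two cases. One is the line $\gamma=0$, where Theorem~\ref{thm:direct} and Lemma~\ref{lem:approx} give the upper bound $(\ell_n/n)^{sp/2}\log n$. The other is the untuned prior with $s\in S$, $p<2$ and $\gamma>0$, where the rate lies between $n^{-s/(2s+1)}$ and $(\log n/n)^{s/(2s+1)}$. Unbounded functions under the untuned prior, and multivariate designs, are not treated.

\appendix
\section*{Appendix}

\section{Preliminaries}

\subsection{Definitions and Notation}

In terms of divided differences, $B_k(x;\bxi)=(\xi_{k+2}-\xi_1)[\xi_1,\dots,\xi_{k+2}](\cdot-x)_+^k$ for $x$ not a knot. Expanding the divided difference gives
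\begin{equation}\label{eq:trunc}
B_k(x;\bxi)=\sum_{i=1}^{k+2}\omega_i(\bxi)(x-\xi_i)_+^k,\qquad
\omega_i(\bxi)=\frac{\xi_{k+2}-\xi_1}{\prod_{i'\ne i}(\xi_{i'}-\xi_i)} .
\end{equation}
Every factor in the denominator is at most $\xi_{k+2}-\xi_1$ in modulus, and one is at least half of that. Hence
\begin{equation}\label{eq:omega}
(\xi_{k+2}-\xi_1)^{-k}\le|\omega_i(\bxi)|\le2\gap(\bxi)^{-k}.
\end{equation}

A \emph{configuration} is the list of atoms $(k_l,\beta_l,\bxi_l)$, $l\le J:=\sum_kJ_k$. We regard the prior and the posterior as laws of the configuration and $\sigma$. Let $t_1<\dots<t_\nu$ be the knots that fall in $(0,1)$; they are almost surely distinct. On $(0,1)$,
\begin{equation}\label{eq:repr}
f(x)=\text{polynomial}+\sum_{j=1}^\nu c_j(x-t_j)_+^{k(j)},
\end{equation}
where $k(j)=k_l$ and $c_j=\beta_l\omega_i(\bxi_l)$ if $t_j$ is the $i$th knot of atom $l$. In particular $f\in\Sigma_{(\kk+2)J+1}$.

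Given an integer $T\ge1$ and $\epsilon\in(0,1)$, let $d_j$ be the minimum of $1/T$ and the distances from $t_j$ to $0$, to $1$ and to the other knots. The intervals $I_j=(t_j-d_j/2,t_j+d_j/2)$ are disjoint and lie in $(0,1)$. The \emph{cost} of the configuration is $\calC(T,\epsilon):=\calC_1+\calC_2+\calC_3$, where
\[
\calC_1=\sum_{l=1}^J\Big(1+\log_+|\beta_l|+\log_+\frac1{\gap(\bxi_l)}\Big),\quad
\calC_2=\sum_{j=1}^\nu\log\frac1{Td_j},\quad
\calC_3=\sum_{j=1}^\nu\log_+\frac1{\epsilon T^{k(j)}} .
\]
By \eqref{eq:omega},
\begin{equation}\label{eq:C1}
\nu+\sum_{j=1}^\nu\log_+|c_j|\lesssim\calC_1 .
\end{equation}

\subsection{Sieve Construction}

Each $J_k$ is negative binomial with generating function $\{b_k/(1+b_k-z)\}^{a_k}$, which is at most $2^{a_k}$ at $z=\sqrt{1+b_k}$. With $b=\min_kb_k$, this and the probability mass function give
\begin{equation}\label{eq:J}
\Pi(J>t)\lesssim(1+b)^{-t/2},\qquad \Pi(J_k=j)\gtrsim(1+j)^{-1}(1+b_k)^{-j}.
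\end{equation}
For $\ell_n\le T\le n$, put $\overline J=C_ST/\log(1+b)$ and
\[
\Theta_n:=\Big\{J\le\overline J,\quad \max_l|\beta_l|\le n\max_k\phi_k,\quad n^{-1}\le\sigma\le e^{C_ST}\Big\}.
\]
The Gaussian and inverse gamma tails give $\Pi(\Theta_n^c)\lesssim e^{-C_ST/2}+\overline Je^{-n^2/2}+e^{-cn^2}+e^{-2a_\sigma C_ST}$. Given $C_0$, we choose the constant $C_S$ so that, for large $n$,
\begin{equation}\label{eq:sieve}
\Pi(\Theta_n^c)\le e^{-(C_0+1)T}.
\end{equation}

\section{Auxiliary Lemmas}

The first lemma controls the dependence of a B-spline on its knots, with no condition on their spacing.

\begin{lemma}\label{lem:spline}
\begin{enumerate}[label=(\alph*)]
\item $0\le B_k\le1$ and $\|B_k(\cdot\,;\bxi)-B_k(\cdot\,;\bxi')\|_2^2\le2\|\bxi-\bxi'\|_\infty$.
\item Let $u<v$ and $0\le i\le k$. Let $\bxi^*$ consist of $k+1-i$ copies of $u$ followed by $i+1$ copies of $v$, and let
\[
B^*(x)=\binom ki\frac{(x-u)^i(v-x)^{k-i}}{(v-u)^k}1_{[u,v)}(x).
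\]
If $\|\bxi-\bxi^*\|_\infty\le\eta<\zeta\le|x-u|\wedge|x-v|$, then $|B_k(x;\bxi)-B^*(x)|\le2k\eta/\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(W_1,\dots,W_{k+1})$ be uniform on the probability simplex, $Y_-=\sum_iW_i\xi_i$ and $Y_+=\sum_iW_i\xi_{i+1}$. The recursion for divided differences and the Hermite--Genocchi formula give
\[
B_k(x;\bxi)=\Pr(Y_-\le x)-\Pr(Y_+\le x)\in[0,1].
\]
Moving the knots by at most $\eta$ moves $Y_\pm$ by at most $\eta$, and hence moves their distribution functions by at most $\eta$ in $L^1$. This proves (a).

At $\bxi^*$, the variables $Y_-$ and $Y_+$ are distributed as the $i$th and $(i+1)$th order statistics of $k$ uniform points in $[u,v]$, the $0$th being $u$ and the $(k+1)$th being $v$. So the right-hand side above equals $B^*(x)$. Each of these variables equals $u$, equals $v$, or has a density at most $k/(v-u)$ on $[u,v]$. It therefore falls within $\eta$ of $x$ with probability at most $k\eta/\zeta$, which proves (b).
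\end{proof}

\begin{lemma}\label{lem:poly}
Let $P$ be a polynomial of degree at most $\kk$.
\begin{enumerate}[label=(\alph*)]
\item For every interval $I$, $\int_IP^2\wedge1\gtrsim|I|\,(\|P\|_{L^\infty(I)}^2\wedge1)$.
\item If $g(x)=P(x)+c(x-t)_+^k$ with $k\le\kk$, and $d\le1$, then $\int_{t-d/2}^{t+d/2}g^2\wedge1\gtrsim d^{2k+1}(c^2\wedge1)$.
\item If $f$ is bounded, $g\in\Sigma_m$ and $H\ge1$, there is $g'\in\Sigma_m$ with $\|g'\|_\infty\lesssim\|f\|_\infty+H$ and $\int(f-g')^2\wedge H^2\le2\int(f-g)^2\wedge H^2$. Consequently \eqref{eq:equiv} holds under (A3).
\end{enumerate}
\end{lemma}

\begin{proof}
By the Remez inequality there is $c_*=c_*(\kk)>0$ such that $|P|\ge c_*\|P\|_{L^\infty(I)}$ on at least half of $I$. This gives (a). In (b), the $k$th derivative of $g$ jumps by $k!\,c$ at $t$. By Markov's inequality for polynomials, $\sup|g|\gtrsim|c|d^k$ on one of the two halves of the interval, and we apply (a) there.

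For (c), replace $g$ by zero on each piece where $c_*\sup|g|>\|f\|_\infty+H$. On at least half of such a piece $|f-g|\ge H$, so the integral at most doubles. With $H=1$ and $f=f_0$, the difference $f_0-g'$ is bounded, so $\|f_0-g'\|_2\lesssim\rho(f_0,g)$. This yields \eqref{eq:equiv}.
\end{proof}

The next two lemmas follow standard lines: thresholding of a multiscale expansion, and trains of bumps.

\begin{lemma}\label{lem:approx}
Let $f\in B^s_{p,q}(L)$ with $0<s<\kk+1$, and let $0<\lambda\le1/2$ and $H\ge1$. Then
\[
\calK(f;\lambda,H)\lesssim\begin{cases}\lambda^{2s/(2s+1)},&\gamma>0,\\ \lambda^{sp}\log^2(H^2/\lambda),&\gamma=0,\\ \lambda^{sp}H^{-2p\gamma},&\gamma<0.\end{cases}
\]
\end{lemma}

\begin{proof}
We may assume $p\le2$, since $B^s_{p,q}\subset B^s_{2,q}$ for $p>2$. On each dyadic interval of length $2^{-j}$, let $g_j$ be a best $L^p$ approximation of $f$ by a polynomial of degree at most $\lfloor s\rfloor\le\kk$. Whitney's theorem, which holds for all $p>0$ \citep{devore1988}, gives $\|f-g_j\|_p\lesssim w_{\lfloor s\rfloor+1,p}(f,2^{-j})\lesssim2^{-js}$.

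For a dyadic interval $I$ of length $2^{-j}$, $j\ge1$, put $\psi_I=(g_j-g_{j-1})1_I$. This is a polynomial on $I$, so $\|\psi_I\|_2\asymp|I|^{1/2-1/p}\|\psi_I\|_p$. Hence $\sum_{|I|=2^{-j}}\|\psi_I\|_2^p\lesssim2^{-jp\gamma}$ and
\[
\sum_{|I|=2^{-j}}\|\psi_I\|_2^2\wedge\lambda\lesssim e_j:=\min\big(2^j\lambda,\ \lambda^{1-p/2}2^{-jp\gamma}\big).
\]
Add to $g_0$ those $\psi_I$ of level $j\le j^*$ with $\|\psi_I\|_2^2>\lambda$. Each creates at most two breakpoints. At level $j$ we keep $O(e_j/\lambda)$ terms, and the sum of the omitted terms has squared norm $O(e_j)$. Since $y^2\wedge H^2\le H^{2-p}|y|^p$,
\[
\calK(f;\lambda,H)\lesssim\lambda+\Big(\sum_{j=1}^{j^*}e_j^{1/2}\Big)^2+H^{2-p}2^{-j^*sp}.
\]
If $\gamma>0$, then $e_j$ decays geometrically on both sides of $2^j=\lambda^{-1/(2s+1)}$, and we let $j^*\to\infty$. If $\gamma\le0$, take $2^{-j^*}\asymp\lambda/H^2$ and use $1-p/2+p\gamma=sp$.
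\end{proof}

For $\gamma\ne0$ define
\begin{equation}\label{eq:alpha}
\alpha_*:=s\quad(\gamma>0),\qquad \alpha_*:=\frac{sp}{2(1-sp)}\quad(\gamma<0).
\end{equation}
In the second case $\alpha_*/(2\alpha_*+1)=sp/2$.

\begin{lemma}\label{lem:bumps}
In the setting of Theorem~\ref{thm:exact}, let $\gamma\ne0$.
\begin{enumerate}[label=(\alph*)]
\item For every large $m$ there is $f\in\calB$ with $\rho(f,\Sigma_m)\gtrsim m^{-\alpha_*}$.
\item The assertion on $r_n^*$ in Theorem~\ref{thm:exact} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$. For a large integer $N$ and a small constant $c_1$, put
\[
(Q,v)=\big(4N,\ c_1N^{-s}\big)\quad(\gamma>0),\qquad (Q,v)=\big(\lceil N^{1/(1-sp)}\rceil,\ c_1\big)\quad(\gamma<0).
\]
Then $Q\ge4N$ and $v^2N/Q\asymp c_1^2N^{-2\alpha_*}$. For $U\subset\{0,\dots,Q-1\}$ with $|U|=N$, let $f_U(x)=v\sum_{i\in U}\psi(Qx-i)$. We have $w_{r,p}(f_U,t)\lesssim v(N/Q)^{1/p}(Qt\wedge1)^r$, so the Besov norm of $f_U$ is $\lesssim v(N/Q)^{1/p}Q^s\lesssim c_1$. Thus $f_U\in\calB$ for small $c_1$.

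(a) Take $N=2m$. Any $g\in\Sigma_m$ is a single polynomial on at least $m$ of the cells that carry a bump, and on each of these $\int(f_U-g)^2\gtrsim v^2/Q$. So $E_m(f_U)\gtrsim m^{-\alpha_*}$, and \eqref{eq:equiv} applies.

(b) Take $N=\lceil(r_n^*)^{-1/\alpha_*}\rceil$. In both cases $nN^{-2\alpha_*}\asymp N\log(Q/N)$. By \citet[Lemma~4.10]{massart2007}, there is a family $\calU$ of sets of size $N$, with pairwise symmetric differences of size at least $N/2$, such that $\log|\calU|\gtrsim N\log(Q/N)$. Distinct members satisfy $\rho(f_U,f_{U'})\gtrsim c_1r_n^*$. By \eqref{eq:H2}, the events $A_U=\{d_H(\hat\theta_n,(f_U,\sigma_0))\le cr_n^*\}$ are disjoint if $c$ is small compared with $c_1$.

Under $f_U$, the log-likelihood ratio of $f_U$ to the zero function has mean and variance $\lesssim c_1^2nN^{-2\alpha_*}\lesssim c_1^2\log|\calU|$. For small $c_1$, Chebyshev's inequality shows that it exceeds $\frac12\log|\calU|$ with probability $o(1)$, uniformly in $U$. Hence $\bbP_{f_U}(A_U)\le|\calU|^{1/2}\bbP_{f=0}(A_U)+o(1)$. The average over $U$ is at most $|\calU|^{-1/2}+o(1)$, which tends to zero.
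\end{proof}

We now come to the Occam bound. It says that, near any function, expensive configurations have small prior mass.

\begin{lemma}\label{lem:occam}
Let the prior be untuned. For every $K\ge1$ there is $C$ such that, for all integers $T\ge1$, all $\epsilon\in(0,1)$ and all measurable $f_0$,
\[
\Pi\big(\rho(f,f_0)\le\epsilon,\ \calC(T,\epsilon)>CT\big)\le4e^{-KT}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:J}, $\Pi(J>C'T)\le e^{-KT}$ for some $C'$. From now on we condition on counts $(J_k)$ with $J\le C'T$.

\emph{Step 1: $\calC_1$.} The summands of $\calC_1$ are independent. Since $\Pi(\gap(\bxi_l)<t)\lesssim t$, their moment generating functions at $1/2$ are bounded by a constant. By Markov's inequality, $\calC_1\le C_1T$ outside an event of probability $e^{-KT}$.

\emph{Step 2: $\calC_2$.} Before sorting, the knots of all the atoms are independent uniform points $Z_1,\dots,Z_{\nu'}$ of $\calX$, with $\nu'\lesssim T$. Let $D_i$ be the distance from $Z_i$ to $\{0,1\}\cup\{Z_{i'}:i'\ne i\}$, and $D_i'$ its distance to $\{0,1\}\cup\{Z_{i'}:i'<i\}$. We claim that, for every $t>0$,
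\[
\#\{i:D_i<t\}\le3\,\#\{i:D_i'<t\}.
\]
If $D_i<t\le D_i'$, then some later point $Z_{i'}$ is within $t$ of $Z_i$, and so $D'_{i'}<t$. The points with $D_i'\ge t$ are $t$-separated, so each $i'$ serves at most two such $i$. This proves the claim. Integrating it against $dt/t$ over $(0,1/T)$ gives
\[
\calC_2\le3\sum_{i=1}^{\nu'}\log_+\frac1{TD_i'} .
\]
Given $Z_1,\dots,Z_{i-1}$, the probability of $D_i'<t$ is at most $2(\nu'+2)t\lesssim Tt$. So the conditional moment generating function at $1/2$ of each summand is bounded by a constant. Hence $\calC_2\le C_2T$ outside an event of probability $e^{-KT}$.

\emph{Step 3: $\calC_3$.} Condition also on all the knots. They determine $\calC_2$ and $\calC_3$, and only the coefficient vector $\bbeta$ remains random. Suppose that $\{\bbeta:\rho(f_{\bbeta},f_0)\le\epsilon\}$ is nonempty, and fix an element $\bbeta'$. Every other element satisfies $\rho(f_{\bbeta},f_{\bbeta'})\le2\epsilon$.

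Call an atom active if it has a knot in $(0,1)$, and select one such knot $t_{j(l)}$ for each active atom $l$. On $I_{j(l)}$, the difference $f_{\bbeta}-f_{\bbeta'}$ is a polynomial plus $(\beta_l-\beta_l')\,\omega\,(x-t_{j(l)})_+^{k_l}$, where $|\omega|\ge(1+2A)^{-\kk}$ by \eqref{eq:omega}. These intervals are disjoint, so Lemma~\ref{lem:poly}(b) gives
\[
\sum_{l\text{ active}}\lambda_l^2\big\{(\beta_l-\beta_l')^2\wedge1\big\}\le CT,\qquad
\lambda_l:=\frac{T^{1/2}d_{j(l)}^{\,k_l+1/2}}{\epsilon}=\frac{(Td_{j(l)})^{k_l+1/2}}{\epsilon T^{k_l}} .
\]
The $\beta_l$ are independent and have bounded densities. Since $Td_{j(l)}\le1$,
\[
\bbE\exp\big[-\lambda_l^2\{(\beta_l-\beta_l')^2\wedge1\}\big]\le1\wedge\Big(e^{-\lambda_l^2}+\frac C{\lambda_l}\Big)
\le C\,(Td_{j(l)})^{-\kk-1/2}\,(1\wedge\epsilon T^{k_l}).
\]
An atom has at most $\kk+2$ knots, so Markov's inequality yields
\[
\Pi\big(\rho(f,f_0)\le\epsilon\mid\text{counts, knots}\big)\le\exp\Big\{CT+CJ+(\kk+\tfrac12)\,\calC_2-\frac{\calC_3}{\kk+2}\Big\}.
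\]
If $J\le C'T$, $\calC_2\le C_2T$ and $\calC_3>C_3T$ with $C_3$ large, this is at most $e^{-KT}$. Adding the four exceptional probabilities proves the lemma.
\end{proof}

The configurations that remain have a local entropy with no logarithmic factor in the leading term.

\begin{lemma}\label{lem:entropy}
Fix $C'>0$ and $\kappa\in(0,1)$. For an integer $T\ge1$ and $1/n\le\epsilon<1$, let $\calG$ be the set of functions $f$ with $\rho(f,f_0)\le\epsilon$ and $\|f\|_\infty\le n^3$ that arise from a configuration with $\calC(T,\epsilon)\le C'T$. Then
\[
\log\calN(\kappa\epsilon,\calG,\|\cdot\|_2)\le CT(1+\epsilon^2\log n),
\]
where $C$ depends only on $C'$, $\kappa$ and $\kk$.
\end{lemma}

\begin{proof}
Choose one such configuration for each $f\in\calG$. Divide $[0,1]$ into $T$ equal cells, and let $V$ be the space of functions that are polynomials of degree at most $\kk$ on each cell. By \eqref{eq:repr},
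\[
f=P+w,\qquad P\in V,\qquad w(x)=\sum_{j=1}^\nu c_j(x-t_j)_+^{k(j)}\,1\{x\text{ is in the cell of }t_j\}.
\]

\emph{Step 1: the part $w$.} When its cell is rescaled to $[0,1]$, the $j$th term of $w$ becomes $\epsilon u_j(y-\tau_j)_+^{k(j)}$, with $\tau_j\in[0,1]$ and $u_j=c_j/(\epsilon T^{k(j)})$. Put
\[
q_j=\Big\lceil1+\log_+|u_j|+\log\frac1{Td_j}\Big\rceil .
\]
By \eqref{eq:C1} and the bound on the cost, $\sum_jq_j\le CT$. Classify the configurations by $\nu$, by the cells of $t_1<\dots<t_\nu$, by $(k(j),q_j)_{j\le\nu}$, and by the values of $u_j$ and $\tau_j$ rounded down to multiples of $\kappa'e^{-4q_j}$. Here $\kappa'$ is a small constant. There are at most $2^{\nu+T}$ choices of the cells, $|S|^\nu$ of the degrees, $2^{CT}$ of $(q_j)$, and $\prod_jCe^{9q_j}$ of the rounded values. So there are at most $e^{CT}$ classes.

In $L^2([0,1])$,
\[
\|u(\cdot-\tau)_+^k-u'(\cdot-\tau')_+^k\|_2\le|u-u'|+(k+1)|u|\,|\tau-\tau'|^{1/2}.
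\]
For two configurations in one class and $\kappa'$ small, the right-hand side for the $j$th term is at most $\kappa e^{-q_j}/4\le\kappa Td_j/4$. The intervals $I_j$ are disjoint and have length at most $1/T$, so the numbers $Td_j$ for the knots of one cell sum to at most $2$. Thus $w-w'$ has $L^2$ norm at most $\kappa\epsilon T^{-1/2}/2$ on each cell, and $\|w-w'\|_2\le\kappa\epsilon/2$.

\emph{Step 2: the part $P$.} Fix one element $f'=P'+w'$ of a class. For any other element, $P-P'=(f-f')-(w-w')$ belongs to
\[
V_0=\{g\in V:\rho(g,0)\le3\epsilon,\ \|g\|_2\le3n^3\}.
\]
It remains to cover $V_0$ at radius $\kappa\epsilon/2$. By Lemma~\ref{lem:poly}(a), a function $g\in V_0$ has $\sup|g|>1$ on at most $CT\epsilon^2$ cells. There are at most $2^T$ choices of this set of cells. The restriction of $g$ to these cells lies in a Euclidean ball of radius $3n^3$ and dimension $O(T\epsilon^2)$. Its restriction to the other cells lies in a Euclidean ball of radius $3\epsilon$ and dimension $O(T)$. Covering both balls at radius $\kappa\epsilon/4$ gives the result.
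\end{proof}

\section{Proofs of Theorems \ref{thm:direct}--\ref{thm:exact}}\label{app:proofs}

Throughout this section $T=\lceil n\epsilon_n^2\rceil$ and $n$ is large.

\begin{lemma}\label{lem:jensen}
Assume (A2) and $T\ge\log n$. Suppose that, with probability tending to one, the design admits a set $G$ of configurations such that
\[
\Pi(G)\ge e^{-CT},\qquad \frac1{\Pi(G)}\int_G\sum_{i=1}^n(f-f_0)^2(x_i)\,d\Pi\le CT .
\]
Then $\epsilon_n$ satisfies the evidence bound.
\end{lemma}

\begin{proof}
Condition on such a design. The set $G\times\{\sigma_0^2\le\sigma^2\le(1+1/n)\sigma_0^2\}$ has prior mass $\gtrsim e^{-CT}/n$. On it,
\[
\log\Lambda_n\ge-\frac12+\frac{\sigma_0}{\sigma^2}\sum_iz_i(f-f_0)(x_i)-\frac1{2\sigma_0^2}\sum_i(f-f_0)^2(x_i).
\]
Average this over the prior conditioned on the set. The middle term becomes a centred Gaussian variable of variance $O(T)$, which exceeds $-T$ with probability tending to one. The last term becomes $O(T)$. Jensen's inequality finishes the proof.
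\end{proof}

\begin{proposition}\label{prop:evidence}
Assume (A1) and (A2). Assume $\|f_0\|_p\le L$ if the prior is tuned, and (A3) if it is untuned. Every bounded sequence $\epsilon_n\ge\calE_n(f_0)$ with $n\epsilon_n^2/\ell_n\to\infty$ satisfies the evidence bound.
\end{proposition}

\begin{proof}
For the untuned prior put $\tilde f=f_0$ and $H=1$. For the tuned prior put $\tilde f=f_01\{|f_0|\le Ln^{2/p}\}$ and $H=\ell_n^{1/2}$. In both cases $\tilde f=f_0$ outside a set of measure $n^{-2}$. By the definition of $\calE_n$ and Lemma~\ref{lem:poly}(c), there is $g\in\Sigma_m$ with
\[
m\ell_n+n\int(\tilde f-g)^2\wedge\ell_n\lesssim T,
\]
such that $F_n:=1+\|\tilde f\|_\infty+\|g\|_\infty$ is bounded in the untuned case and at most $n^C$ in the tuned case. In both cases $F_n\lesssim\phi_{\kk}$ and $m=o(n)$.

With probability tending to one, the design has the following three properties.
\begin{itemize}
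\item $\tilde f(x_i)=f_0(x_i)$ for all $i$.
\item The $x_i$ are at distance at least $n^{-3}$ from each other, from $0$ and $1$, and from the breakpoints of $g$.
\item $\sum_i(f_0-g)^2(x_i)\wedge\ell_n\le CT$.
\end{itemize}
The first two follow from (A1) and a union bound. The third follows from Chebyshev's inequality, since the corresponding sum for $\tilde f$ has mean $O(T)$ and variance $O(T\ell_n)=o(T^2)$.

Fix such a design. There are $O(T/\ell_n)$ indices with $(f_0-g)^2(x_i)>\ell_n$. For each of them, add to $g$ the constant $(f_0-g)(x_i)$ on the interval of length $n^{-3}$ centred at $x_i$. The resulting function $\tilde g$ satisfies $\sum_i(\tilde g-f_0)^2(x_i)\le CT$. Expand each piece of $g$ and each added constant in the Bernstein basis of degree $\kk$ on its interval. This gives
\[
\tilde g=\sum_{l=1}^{J^*}\beta_l^*B_l^*,\qquad J^*\lesssim T/\ell_n,\qquad|\beta_l^*|\lesssim F_n,
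\]
where the $B_l^*$ are as in Lemma~\ref{lem:spline}(b). Their knots $\bxi_l^*$ are at distance at least $n^{-3}/2$ from every design point.

Let $G$ consist of the configurations with $J^*$ atoms, all of degree $\kk$, such that $|\beta_l-\beta_l^*|\le n^{-2}$ and $\|\bxi_l-\bxi_l^*\|_\infty\le\eta:=n^{-5}/F_n$ for every $l$. On $G$, Lemma~\ref{lem:spline} gives $|f(x_i)-\tilde g(x_i)|\lesssim J^*n^{-2}\le1/n$, so $\sum_i(f-f_0)^2(x_i)\lesssim T$.

Each constraint on a coefficient has probability $\gtrsim n^{-2}/\phi_{\kk}$. For the knots, put $\eta'=\eta/(2\kk+4)$ and require the $i$th knot to lie in $\xi^*_{l,i}+[(2i-1)\eta',2i\eta']$. Such vectors are increasing and have gap at least $\eta'$, which exceeds $\delta_n$ in the tuned case. So each constraint on a knot vector has probability $\gtrsim\eta^{\kk+2}$. With \eqref{eq:J}, we obtain $\Pi(G)\ge e^{-CJ^*\ell_n}\ge e^{-C'T}$, and Lemma~\ref{lem:jensen} applies.
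\end{proof}

When the smoothness equals a degree, the prior mass is larger.

\begin{proposition}\label{prop:resonance}
Let the prior be untuned and assume (A1) and (A2). If $1\le k\in S$ and $f_0\in B^k_{2,\infty}(L)$, then $\epsilon_n=n^{-k/(2k+1)}$ satisfies the evidence bound.
\end{proposition}

\begin{proof}
Put $h=1/T$, so that $h^k\asymp\epsilon_n$. By the extension theorem for Besov spaces \citep{sharpley1993} and a smooth cutoff, we extend $f_0$ to a function of bounded norm in $B^k_{2,\infty}(\bbR)$ supported in $[-A/2,2]$. Since $k>1/2$, its supremum norm is bounded.

\emph{Step 1: the knots.} Let $\calI=\{l\in\mathbb Z:-AT\le l<T\}$, so that $T\le|\calI|\lesssim T$. Consider the event that there are $|\calI|$ atoms, all of degree $k$, which can be labelled by $\calI$ so that atom $l$ has its first knot $t_l$ in $[lh,(l+\frac12)h]$ and its other knots in $[1+A/2,1+A]$. Different labellings give disjoint events. By \eqref{eq:J}, the probability is at least
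\[
e^{-CT}\,|\calI|!\,(ch)^{|\calI|}\ge e^{-C'T}.
\]
Fix such knots. By \eqref{eq:trunc}, on $[0,1]$ we have $f(x)=\sum_{l\in\calI}c_l(x-t_l)_+^k$, where $c_l=\beta_l\omega_1(\bxi_l)$ and $(1+2A)^{-k}\le\omega_1(\bxi_l)\le(2/A)^k$. So the $c_l$ are independent centred normal variables with variances of order one.

\emph{Step 2: an approximant.} Put $t_l=lh$ for $l\in\mathbb Z\setminus\calI$. Consecutive knots are then between $h/2$ and $3h/2$ apart. Let $N_l$ be the B-spline with knots $t_l,\dots,t_{l+k+1}$. We use the standard quasi-interpolant \citep[Chapters~5 and~7]{devore1993}. It is a spline $g=\sum_l\lambda_lN_l$ with $|\lambda_l|\lesssim h^{-1}\int_{t_l}^{t_{l+k+1}}|f_0|$ and
\[
\|g-f_0\|_{L^2(\bbR)}\lesssim\sup_{0<u\le h}\|\Delta_u^{k+1}f_0\|_{L^2(\bbR)}\lesssim h^k .
\]
It is bounded, and it vanishes on $(-\infty,-3A/4]$ for large $n$. Hence $g(x)=\sum_{l\in\calI}c_l^*(x-t_l)_+^k$ on $[0,1]$, where $k!\,c_l^*$ is the jump of $g^{(k)}$ at $t_l$.

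Let $u=h/(4k+4)$. For $x\in(t_l-h/4,t_l)$, the only knot in $[x,x+(k+1)u]$ is $t_l$. Therefore $\Delta_u^{k+1}g(x)=c_l^*u^k\chi((x-t_l)/u)$, where $\chi=\Delta_1^{k+1}(\cdot)_+^k$ is a fixed nonzero function supported in $[-k-1,0]$. Squaring and integrating over these disjoint intervals gives
\[
h^{2k+1}\sum_l(c_l^*)^2\lesssim\|\Delta_u^{k+1}g\|_{L^2(\bbR)}^2\lesssim\|g-f_0\|^2_{L^2(\bbR)}+\|\Delta_u^{k+1}f_0\|_{L^2(\bbR)}^2\lesssim h^{2k}.
\]
Thus $\sum_l(c_l^*)^2\lesssim T$.

\emph{Step 3: the volume.} For $v\in[-h^k,h^k]^{\calI}$, the spline $\sum_{l\in\calI}v_lN_l$ is bounded by $h^k$. On $[0,1]$ it equals $\sum_{l\in\calI}(\mathsf Mv)_l(x-t_l)_+^k$, where the matrix $\mathsf M$ is given by \eqref{eq:trunc}. This matrix is lower triangular with $k+2$ nonzero diagonals, whose entries are of exact order $h^{-k}$ by \eqref{eq:omega}. So the set $c^*+\mathsf M[-h^k,h^k]^{\calI}$ has volume $(2h^k)^{|\calI|}|\det\mathsf M|\ge e^{-CT}$. Its points have squared Euclidean norm $O(T)$, so the density of $(c_l)$ is at least $e^{-CT}$ on it. Given the knots, $\|f-g\|_\infty\le h^k$ therefore has probability at least $e^{-CT}$.

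We have shown that $G=\{\|f-f_0\|_2\le Ch^k,\ \|f\|_\infty\le C\}$ has prior mass at least $e^{-CT}$. The average of $(f-f_0)^2(x)$ over $G$ is a bounded function of $x$ with $P_X$-mean $O(\epsilon_n^2)$. By Chebyshev's inequality its sum over the design is $O(T)$ with probability tending to one. Lemma~\ref{lem:jensen} applies.
\end{proof}

The next proposition shows that for LABS the evidence bound alone yields the contraction rate.

\begin{proposition}\label{prop:contract}
Assume (A1) and (A2). Let $\epsilon_n$ satisfy the evidence bound, $n\epsilon_n^2\ge\ell_n$ and $\epsilon_n^2\log n\to0$. If the prior is tuned, or if it is untuned and (A4) holds, then $\bbE_0\Pi(d_H(\theta,\theta_0)>M\epsilon_n\mid\bfD)\to0$ for some constant $M$. For the untuned prior without (A4), the same holds at radius $M\epsilon_n\sqrt{\log n}$.
\end{proposition}

\begin{proof}
By \eqref{eq:remain} and \eqref{eq:sieve}, we may restrict attention to $\Theta_n$. Take nets of mesh $e^{-C\ell_n}$ for the coefficients, the knot vectors and $\log\sigma$. By Lemma~\ref{lem:spline}(a) and \eqref{eq:H1},
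\[
\log\calN(1/n,\Theta_n,d_H)\lesssim(\overline J+1)\ell_n .
\]
This is $O(T)$ for the tuned prior and $O(T\log n)$ for the untuned prior. Now \eqref{eq:test} proves the claim for the tuned prior. For the untuned prior it gives contraction within a radius $M'\epsilon_n\sqrt{\log n}$, which tends to zero.

Let the prior be untuned and assume (A4). It remains to treat the $O(\log\log n)$ shells
\[
G_u=\Theta_n\cap\{u<d_H(\theta,\theta_0)\le2u\},\qquad u=2^iM\epsilon_n\le M'\epsilon_n\sqrt{\log n},\quad i\ge0 .
\]
On $G_u$ we have $\|f\|_\infty\le\sum_l|\beta_l|\le n^3$. By \eqref{eq:H2}, we also have $\sigma\asymp1$ and $\rho(f,f_0)+|\sigma-\sigma_0|\le\epsilon:=Cu$. Apply Lemma~\ref{lem:occam} with $K=C_0+1$, and let $G_u'$ be the part of $G_u$ on which $\calC(T,\epsilon)\le C'T$, where $C'$ is the constant of that lemma. By \eqref{eq:remain}, the sets $G_u\setminus G_u'$ together have expected posterior mass $O(e^{-T}\log\log n)=o(1)$ on $\Omega_n$.

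By \eqref{eq:H1} and Lemma~\ref{lem:entropy} with a small constant $\kappa$,
\[
\log\calN(u/8,G_u',d_H)\le CT(1+u^2\log n),
\]
where $C$ does not depend on $M$ or $u$. Since $T\log n=o(n)$ and $T\le2nu^2/M^2$, the bound \eqref{eq:test} for $G_u'$ is at most $2e^{-cnu^2/2}$ when $M$ is large. The sum of these bounds over the shells tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Combine Propositions~\ref{prop:evidence} and~\ref{prop:contract}. For the last assertion, note that $n\calE_n(f_0)^2\ge\ell_n$, and take $\epsilon_n=M_n'\calE_n(f_0)$ with $M_n'\to\infty$ sufficiently slowly.
\end{proof}

The lower bounds rest on the fact that a posterior draw is close to a function with few pieces. For the untuned prior, this does not require the draw itself to have few atoms.

\begin{proposition}\label{prop:compress}
Assume (A1)--(A4). Let $\alpha>0$, with $\alpha\notin S$ if the prior is untuned. There are constants $C,\eta>0$ with the following property. If $\epsilon_n\ge\calE_n(f_0)$ and $\epsilon_n=n^{-\alpha/(2\alpha+1)+o(1)}$, then
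\[
\bbE_0\Pi\big(\rho(f,\Sigma_{m_n})>n^{-\eta}\epsilon_n\mid\bfD\big)\to0,\qquad m_n:=\lceil Cn\epsilon_n^2/\ell_n\rceil .
\]
\end{proposition}

\begin{proof}
The evidence bound holds by Proposition~\ref{prop:evidence}. For the tuned prior, the posterior concentrates on $\Theta_n$, where $J\lesssim T/\ell_n$ and so $f\in\Sigma_{m_n}$.

For the untuned prior put $\epsilon=M\epsilon_n$, with $M$ from Theorem~\ref{thm:direct} enlarged by the constant in \eqref{eq:H2}. Then $\epsilon=T^{-\alpha+o(1)}$ and $\log T\asymp\log n$. By Theorem~\ref{thm:direct}, Lemma~\ref{lem:occam} and \eqref{eq:remain}, the posterior concentrates on configurations with $\calC(T,\epsilon)\le CT$. Fix such a configuration.

Let $\tau=\frac12\min_{k\in S}|k-\alpha|>0$. Call the knot $t_j$ exceptional if $k(j)<\alpha$ or $|c_j|>T^\tau$. In the first case it contributes at least $\tau\log T$ to $\calC_3$. In the second it contributes at least as much to the left-hand side of \eqref{eq:C1}. So there are $O(T/\log n)$ exceptional knots. The other knots number $O(T)$, and they satisfy $k(j)\ge\alpha+2\tau$ and $|c_j|\le T^\tau$.

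Cut $[0,1]$ at the exceptional knots, at every $\lceil\log n\rceil$th of the other knots, and at the multiples of $(\log n)/T$. This produces $O(T/\log n)$ pieces. On each piece, delete from \eqref{eq:repr} the terms whose knot is interior to the piece. What remains is a polynomial there, and the deleted terms are bounded in total by
\[
\lceil\log n\rceil\,T^\tau\Big(\frac{\log n}T\Big)^{\alpha+2\tau}=T^{-\alpha-\tau+o(1)} .
\]
This is at most $n^{-\eta}\epsilon_n$ for $\eta=\tau/(4\alpha+2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Sufficiency follows from Theorem~\ref{thm:direct} with $\epsilon_n=Cr_n$. Conversely, suppose that the posterior contracts at rate $r_n$. Then there is a constant $M$ such that
\begin{equation}\label{eq:half}
\bbE_0\Pi\big(\rho(f,f_0)\le Mr_n\mid\bfD\big)\ge\tfrac12\qquad\text{for all large }n.
\end{equation}
Otherwise, by \eqref{eq:H2}, some sequence $M_n\to\infty$ would violate the definition of contraction. Put $\epsilon_n=\calE_n(f_0)\vee r_n$, which is bounded, and $\vartheta_0=\alpha/(2\alpha+1)<1/2$. We must show that $\epsilon_n=O(r_n)$.

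\emph{Step 1: the exponent.} By Proposition~\ref{prop:evidence}, \eqref{eq:remain} and \eqref{eq:J}, the posterior concentrates on $J\le Cn\epsilon_n^2$. Together with \eqref{eq:half}, this shows that $\rho(f_0,\Sigma_m)\le Mr_n$ for some $m\lesssim n\epsilon_n^2$. By \eqref{eq:equiv}, for all large $n$ and $n'$,
\begin{equation}\label{eq:rec}
\epsilon_{n'}^2\lesssim r_{n'}^2+r_n^2+n\epsilon_n^2\,\ell_{n'}/n' .
\end{equation}
Let $\vartheta=\liminf_n\log(1/\epsilon_n)/\log n\in[0,\vartheta_0]$, and suppose that $\vartheta<\vartheta_0$. Choose $t\in(0,1)$ with $t\vartheta_0>\vartheta$, and take $n=\lceil(n')^t\rceil$ in \eqref{eq:rec}. This gives
\[
2\vartheta\ge\min\{2t\vartheta_0,\ 1-t(1-2\vartheta)\}>2\vartheta,
\]
a contradiction. Hence $\epsilon_n=n^{-\vartheta_0+o(1)}$.

\emph{Step 2: the order.} Proposition~\ref{prop:compress} now applies, and $n^{-\eta}\epsilon_n=o(r_n)$. With \eqref{eq:half}, it gives $\rho(f_0,\Sigma_{m_n})\le(M+1)r_n$. So \eqref{eq:rec} improves to
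\[
\epsilon_{n'}^2\le C\Big(r_{n'}^2+r_n^2+\epsilon_n^2\,\frac{n\,\ell_{n'}}{n'\ell_n}\Big).
\]
Take $n=\lceil n'/Q\rceil$ for a constant $Q\ge2$. Then $r_n^2/r_{n'}^2\to Q^{2\vartheta_0}$ and $\ell_{n'}/\ell_n\to1$. Choose $Q$ with $CQ^{2\vartheta_0-1}<1/2$. The ratios $u_n=\epsilon_n^2/r_n^2$ then satisfy $u_{n'}\le C'+\frac12u_{\lceil n'/Q\rceil}$ for all large $n'$, so they are bounded.

Finally, put $\lambda_n=\ell_n/n$. By \eqref{eq:equiv}, $\calE_n(f_0)=O(\lambda_n^{\vartheta_0})$ holds exactly when, for some $C$ and all large $n$, there is $m\le C\lambda_n^{-1/(2\alpha+1)}$ with $E_m(f_0)\le C\lambda_n^{\vartheta_0}$. Since $E_m$ is nonincreasing and $\lambda_{n+1}/\lambda_n\to1$, this is equivalent to $E_m(f_0)=O(m^{-\alpha})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
Apply Lemma~\ref{lem:approx} with $\lambda=\ell_n/n$ and $H^2=\ell_n$. It gives $\calE_n(f_0)^2\lesssim(\ell_n/n)^{2s/(2s+1)}$ if $\gamma>0$, and $\calE_n(f_0)^2\lesssim n^{-sp}\ell_n^{1-p/2}(\log n)^2$ if $\gamma\le0$. In both cases $\calE_n(f_0)\le Cr_n$ uniformly on the ball. Theorem~\ref{thm:direct}(i) applies with $\epsilon_n=Cr_n$.
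\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\alpha_*$ be as in \eqref{eq:alpha} and put $r_n=(\ell_n/n)^{\alpha_*/(2\alpha_*+1)}$. This is the rate in every row except the fourth.

\emph{Upper bounds.} By \eqref{eq:equiv} and Lemma~\ref{lem:approx} with $H=1$, we have $\sup_{f_0\in\calB}\calE_n(f_0)\le\epsilon_n:=Cr_n$. Theorem~\ref{thm:direct} gives \eqref{eq:upper} with this $r_n$, whether or not $s\in S$. In the fourth row, $s=k\ge1$ and $\calB$ is bounded in $B^k_{2,\infty}$, so Propositions~\ref{prop:resonance} and~\ref{prop:contract} give \eqref{eq:upper} with the rate $n^{-s/(2s+1)}$.

\emph{Lower bounds in the first three rows.} Apply Proposition~\ref{prop:compress} with $\alpha=\alpha_*$ and the above $\epsilon_n$. The resulting $m_n\asymp r_n^{-1/\alpha_*}$ is the same for all $f_0\in\calB$. By Lemma~\ref{lem:bumps}(a) there are $f_{0,n}\in\calB$ with $\rho(f_{0,n},\Sigma_{m_n})\ge c'r_n$. Under $f_{0,n}$, the posterior concentrates on $\rho(f,\Sigma_{m_n})\le n^{-\eta}\epsilon_n$, and hence on $\rho(f,f_{0,n})\ge c'r_n/2$. By \eqref{eq:H2}, this proves \eqref{eq:lower}.

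\emph{Lower bounds in the last two rows.} The assertion on $r_n^*$ is Lemma~\ref{lem:bumps}(b). Applied to the randomised estimator that draws $\hat\theta_n$ from the posterior, it is \eqref{eq:lower}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Autin et~al.(2010)]{autin2010}
Autin, F., Le~Pennec, E., Loubes, J.-M. and Rivoirard, V. (2010). Maxisets for model selection. \emph{Constructive Approximation} 31, 195--229.

\bibitem[Belitser and Serra(2014)]{belitser2014}
Belitser, E. and Serra, P. (2014). Adaptive priors based on splines with random knots. \emph{Bayesian Analysis} 9, 859--882.

\bibitem[Castillo(2008)]{castillo2008}
Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electronic Journal of Statistics} 2, 1281--1299.

\bibitem[Cohen et~al.(2001)]{cohen2001}
Cohen, A., DeVore, R., Kerkyacharian, G. and Picard, D. (2001). Maximal spaces with given rate of convergence for thresholding algorithms. \emph{Applied and Computational Harmonic Analysis} 11, 167--191.

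\bibitem[Denison et~al.(1998)]{denison1998}
Denison, D., Mallick, B. and Smith, A. (1998). Automatic Bayesian curve fitting. \emph{Journal of the Royal Statistical Society B} 60, 333--350.

\bibitem[DeVore and Lorentz(1993)]{devore1993}
DeVore, R. and Lorentz, G. (1993). \emph{Constructive Approximation}. Springer.

\bibitem[DeVore and Popov(1988)]{devore1988}
DeVore, R. and Popov, V. (1988). Interpolation of Besov spaces. \emph{Transactions of the American Mathematical Society} 305, 397--414.

\bibitem[DeVore and Sharpley(1993)]{sharpley1993}
DeVore, R. and Sharpley, R. (1993). Besov spaces on domains in $\bbR^d$. \emph{Transactions of the American Mathematical Society} 335, 843--864.

\bibitem[DiMatteo et~al.(2001)]{dimatteo2001}
DiMatteo, I., Genovese, C. and Kass, R. (2001). Bayesian curve-fitting with free-knot splines. \emph{Biometrika} 88, 1055--1071.

\bibitem[Donoho and Johnstone(1994)]{donoho1994}
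Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 425--455.

\bibitem[Gao and Zhou(2016)]{gao2016}
Gao, C. and Zhou, H. (2016). Rate exact Bayesian adaptation with modified block priors. \emph{Annals of Statistics} 44, 318--345.

\bibitem[Ghosal et~al.(2000)]{ggv2000}
Ghosal, S., Ghosh, J. and van~der Vaart, A. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics} 28, 500--531.

\bibitem[Goldenshluger and Lepski(2014)]{goldenshluger2014}
Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\bbR^d$. \emph{Probability Theory and Related Fields} 159, 479--543.

\bibitem[Huang(2004)]{huang2004}
Huang, T.-M. (2004). Convergence rates for posterior distributions and adaptive estimation. \emph{Annals of Statistics} 32, 1556--1593.

\bibitem[Massart(2007)]{massart2007}
Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Lecture Notes in Mathematics 1896. Springer.

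\bibitem[Naulet and Barat(2018)]{naulet2018}
Naulet, Z. and Barat, \'E. (2018). Some aspects of symmetric Gamma process mixtures. \emph{Bayesian Analysis} 13, 703--720.

\bibitem[Oh et~al.(2026)]{oh2026}
Oh, J., Park, S. and Lee, J. (2026). Posterior contraction of L\'evy adaptive B-spline regression in Besov spaces. arXiv:2605.19610.

\bibitem[Park et~al.(2023)]{park2023}
Park, S., Oh, H.-S. and Lee, J. (2023). L\'evy adaptive B-spline regression via overcomplete systems. \emph{Statistica Sinica} 33.

\bibitem[Rei{\ss} and Schmidt-Hieber(2020)]{reiss2020}
Rei{\ss}, M. and Schmidt-Hieber, J. (2020). Nonparametric Bayesian analysis of the compound Poisson prior for support boundary recovery. \emph{Annals of Statistics} 48, 1432--1451.

\bibitem[Ro\v{c}kov\'a and Rousseau(2024)]{rockova2024}
Ro\v{c}kov\'a, V. and Rousseau, J. (2024). Ideal Bayesian spatial adaptation. \emph{Journal of the American Statistical Association} 119. arXiv:2105.12793.

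\bibitem[Shen and Ghosal(2015)]{shen2015}
Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. \emph{Scandinavian Journal of Statistics} 42, 1194--1213.

\bibitem[van~der Vaart and van Zanten(2007)]{vaart2007}
van~der Vaart, A. and van Zanten, H. (2007). Bayesian inference with rescaled Gaussian process priors. \emph{Electronic Journal of Statistics} 1, 433--448.

\bibitem[Wolpert et~al.(2011)]{wolpert2011}
Wolpert, R., Clyde, M. and Tu, C. (2011). Stochastic expansions using continuous dictionaries: L\'evy adaptive regression kernels. \emph{Annals of Statistics} 39, 1916--1962.

\end{thebibliography}

\end{document}
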